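# A Self-Regular Infeasible IPM for Bordered Linear Optimization Problems and Multicommodity Flows

Claude

*Autonomous unpublished manuscript*

## Abstract

The best general bounds on the number of Newton steps of Interior Point Methods (IPMs) grow with the square root of the number of constraints. We show that for block-structured problems most constraints need not be counted. Suppose that the constraint matrix becomes block diagonal when $m_1$ rows and columns are removed, that each block does so when $m_2$ more are removed, and so on for a fixed number $h$ of levels, until single columns remain. Given this decomposition and a bound on an optimal solution, a self-regular proximity based Infeasible IPM (IIPM) needs $\tilde O(\sqrt{m_1\cdots m_h})$ iterations per digit of accuracy.

We use this to show that generalized upper bound constraints cost only logarithmic factors, both in iterations and in arithmetic operations. In particular, a feasible minimum cost $K$-commodity flow problem on a simple digraph with node set $V$ can be solved with high probability, up to an additive error $\epsilon$ in cost and demands, in $\tilde O(\sqrt{K|V|})$ iterations and $\tilde O((K|V|)^{2.5})$ real arithmetic operations. Here $\tilde O$ hides polylogarithmic factors in the dimensions, the magnitude of the data and $1/\epsilon$. For fixed $K$ on dense graphs, the previous bounds were about $|V|$ iterations and $|V|^{2.87}$ operations.

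**Keywords:** Linear Optimization, Infeasible Interior Point Method, Self-Regular Proximity Function, Generalized Upper Bounds, Multicommodity Flow, Polynomial Complexity.

## 1 Introduction

Since the work of Karmarkar [14], the number of Newton steps has been a basic measure of the efficiency of IPMs for Linear Optimization (LO). We study it for the pair

$$(P)\quad \min\{c^Tx: Ax=b,\ x\ge0\},\qquad\qquad (D)\quad \max\{b^Ty: A^Ty+s=c,\ s\ge0\},$$

where $A\in R^{m\times n}$ has rank $m$ and $n\ge2$.

Salahi, Terlaky and Zhang [20] combined the Self-Regular (SR) proximities of Peng, Roos and Terlaky [19] with an infeasible start and a dynamically chosen target. They obtained an $O(n^2\log\frac n\epsilon)$ iteration bound. Other IIPMs need $O(n)$ iterations per digit [18], and self-dual embedding gives $O(\sqrt n)$ [24]. Lee and Sidford [15] reached $\tilde O(\sqrt m)$ by weighting the central path. Their method also handles simple bounds on the variables at no extra cost.

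In many large models almost all rows are local, yet they are not simple bounds. Multicommodity flows, such as the *ken* and *pds* problems solved in [20], are typical. With $K$ commodities on a graph $(V,E)$ there are $K|V|$ conservation rows and $|E|$ capacity rows. The capacity rows have disjoint supports, so they are Generalized Upper Bounds (GUBs) [7]. The Lee–Sidford bound counts them and gives $\sqrt{|E|+K|V|}$ [16, Section 7.4]. Van den Brand and Zhang [3] name this iteration count as one of two obstacles to faster algorithms. IPMs designed for bordered matrices, such as [9], use the structure to make the iterations cheaper. Parametric search [6] makes the parallel time polylogarithmic in the number of blocks, but exponential in the size of the border.

We prove two results.

1. Let a decomposition of $A$ with $h$ levels and border sizes $m_1,\dots,m_h$ be given (Definition 2.1), together with a bound on an optimal solution. Every border may contain both rows and columns. Then our IIPM needs $(h\log n)^{O(h)}\sqrt{m_1\cdots m_h}$ iterations per digit (Theorem 6.2). The case $h=1$ recovers the Lee–Sidford bound up to logarithms.
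2. A feasible problem with $r$ general rows, whose variables are partitioned into any number of GUB rows, is solved to additive accuracy $\epsilon$ by a randomized algorithm in $\tilde O(\sqrt r\,(\mathrm{nnz}(A)+r^2))$ operations (Theorem 7.3). This is the bound of [16] for problems that have only the $r$ general rows.

For multicommodity flows on simple digraphs the second result gives $\tilde O((K|V|)^{2.5})$ operations. With $\omega$ the exponent of matrix multiplication, the earlier bounds are $\tilde O((|E|+K|V|)^{2.5})$ [16], $(K|E|)^{\omega+o(1)}$ [4, 12] and $\tilde O(K^{2.5}|E|^{1/2}|V|^{\omega-1/2})$ [3]. For fixed $K$ and the value $\omega\approx2.373$ used in [3], ours is the smallest once $|E|\ge|V|^{1.26}$. Extending the Lee–Sidford method to general convex blocks is posed as an open problem in [17]. Our first result covers polyhedral blocks.

Our starting point is that the neighborhood of [20] restricts the products $x_is_i$ only through the ratio of their arithmetic and harmonic means. It therefore has room for a few very large products. We replace the dynamic scalar target of [20] by a dynamic vector, which places large products where the blocks interact. The infeasible start lets us begin on this target.

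Several tools come from earlier work. Vector targets go back to [11]. Leverage score weights, mixed norms and steepest descent for an exponential potential come from [15], and primal-dual forms of these ideas appear in [2, 4]. The new ingredients are a recursive target, a norm with one scale for each level, and a lagged scaling that makes the feedback between iterate and target a contraction.

Section 2 describes the proximity function and the class of matrices. Section 3 studies the target, and Section 4 states the algorithm. Technical estimates follow in Section 5, and the iteration bound in Section 6. Section 7 treats implementation, GUBs and flows, and Section 8 concludes. Three proofs are deferred to the Appendix.

Products, quotients and functions of vectors are taken coordinatewise, and $e$ is the all-one vector. For an index set $B$, $u_B$ is the subvector of $u$ and $u(B)=\sum_{i\in B}u_i$.

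## 2 Self-Regular Infeasible IPMs and Bordered Matrices

### 2.1 Self-Regular Functions

For $q\ge1$ the kernel $\psi(v)=\frac12(v^q-v^{-q})^2$ is self-regular, with growth degree $2q-1$ and barrier degree $2q+1$ [19]. The kernel of [20] is the case $q=1$. We use the proximity in the form

$$\Psi(v)=\tfrac12\|v^q-v^{-q}\|^2=\sum_{i=1}^n(\cosh(qf_i)-1),\qquad f=\log v^2. \tag{1}$$

Let $r_b=Ax-b$ and $r_c=A^Ty+s-c$. Let $\mu_g$ and $\mu_{\rm har}$ be the arithmetic and harmonic means of the products $x_is_i$. The neighborhood $\mathcal N(\tau,\beta)$ of [20] consists of the points with $(x,s)>0$ and

$$\mu_g\le\tau\mu_{\rm har},\qquad \|r_b\|\le\beta\|r_b^0\|\,\mu_g/\mu_g^0,\qquad \|r_c\|\le\beta\|r_c^0\|\,\mu_g/\mu_g^0 .$$

As in [20], we assume that we know a number $\zeta>0$ such that some optimal solution $(x^*,y^*,s^*)$ satisfies

$$\|(x^*,s^*)\|_\infty\le\zeta. \tag{2}$$

### 2.2 Bordered Matrices

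Matrices without rows are allowed in the next definition.

**Definition 2.1** *The matrices of empty type are those with one column. Let $m_1,\dots,m_h$ be positive integers. A matrix has type $(m_1,\dots,m_h)$ if one can delete a border of at most $m_1$ rows and columns in total so that the rest is, up to permutations, block diagonal with all blocks of type $(m_2,\dots,m_h)$.*

Every matrix with $m\ge1$ rows has type $(m)$. A matrix with $r$ general rows and any number of rows with disjoint supports has type $(r,1)$. An arrowhead matrix with $r$ linking rows and columns, whose blocks have at most $k$ rows each, has type $(r,k)$.

We assume that a decomposition of $A$ of type $(m_1,\dots,m_h)$, $h\ge1$, is given, and we view it as a tree. A node $B$ is a set of columns and carries a matrix $A_B$. The root carries $A$. The children of $B$ are the diagonal blocks of $A_B$, together with a singleton with matrix $(1)$ for each border column. Thus the children partition $B$, and the leaves are singletons at depth $h$. Nodes at different depths are distinct even if they coincide as sets. We write $C\succ B$ if $C$ is a proper ancestor of $B$. For an inner node $B$ at depth $\ell$ we put $m_B=m_{\ell+1}$.

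Let $L_B=\ker A_B$. For an inner node, let $L_B^1$ be the kernel of $A_B$ without its border rows. Let $L_B^0$ consist of the vectors in $L_B^1$ that vanish on the border columns. Then $L^0_B$ is the direct sum of the spaces $L_C$ of the children $C$.

For $z\in R^n$, let $P_B,P_B^0,P_B^1$ be the orthogonal projectors onto the images of $L_B,L^0_B,L_B^1$ under multiplication by $\exp(-z_B/2)$. Then $Q_B^+=P^1_B-P_B^0$ and $Q_B^-=P_B^1-P_B$ are orthogonal projectors whose ranks sum to at most $m_B$, and

$$P_B^0=\bigoplus_{C\text{ child of }B}P_C,\qquad P_B^1=P_B^0+Q_B^+,\qquad P_B=P_B^0+Q_B^+-Q_B^-. \tag{3}$$

The *scores* of $B$ form the vector $\sigma^B(z)=\operatorname{diag}(Q_B^++Q_B^-)$, extended by zero outside $B$. They are nonnegative and sum to at most $m_B$.

## 3 Properties of the Target and the Proximity Function

We fix the parameters

$$\Lambda=2\log(4n)+3,\qquad M=1000\Lambda,\qquad q=M^2,\qquad \eta=\frac1{hM^2},$$

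$$\Gamma_0=1,\qquad\Gamma_\ell=M^2\sqrt{hm_\ell}\;\Gamma_{\ell-1},\qquad \alpha=\frac1{M^3\Gamma_h},\qquad\theta=\frac\alpha M .$$

Note that $M>7000$. For a node at depth $\ell$ we write $\Gamma_B=\Gamma_\ell$. For $w>0$ define

$$\|u\|_{w,B}=\Big(\frac1{w(B)}\sum_{i\in B}w_iu_i^2\Big)^{1/2},\qquad \|u\|_w=\max_B\frac{\|u\|_{w,B}}{\Gamma_B}.$$

This *tree norm* is monotone in $|u|$ and does not change when $w$ is multiplied by a scalar. Moreover,

$$\|u\|_w\le\|u\|_\infty\le\Gamma_h\|u\|_w,\qquad \|u\|_{w'}\le\exp(\|\log(w'/w)\|_\infty)\,\|u\|_w. \tag{4}$$

Let $G(z)$ be the matrix defined by

$$G(z)u=\eta\sum_{B\text{ inner}}\frac{u(B)}{m_B}\,\sigma^B(z).$$

It is nonnegative, with column sums at most $\eta h=M^{-2}$. Fix a vector $\bar t\ge e$, to be chosen in Section 4. For $\nu>0$ the *target* $t=t(z,\nu)$ is the solution of

$$t=e+\phi+G(z)t,\qquad \phi=\frac{\nu}{100}\,\bar t\cosh z. \tag{5}$$

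The Neumann series shows that $t$ is well defined and smooth, and that $t\ge e+\phi$. In (5) every node distributes a small fraction of its own weight according to its scores. The term $\phi$ will control the infeasibility. Proximity is measured by $\Psi(v)$ with $v^2=xs/(\mu t)$.

The first lemma shows that a node is only weakly affected by the rest of the problem. For $a\in R^n$ put

$$\lambda_B(a)=2\sum_{C\succ B}\sqrt{\sigma^C(B)}\;\|a_C\|.$$

**Lemma 3.1** *Let $t=t(z,\nu)$ and let $B$ be a node.*

*(i) If $C\succ B$ and $P\in\{P_C,P_C^0,P_C^1\}$, then $\|(Pa_C)_B-P_Ba_B\|\le\lambda_B(a)$.*

*(ii) If vectors $a^1,a^2,\dots$ satisfy $\sum_j(a_i^j)^2\le t_iu_i^2$ for all $i$, then*

$$\Big(\sum_j\lambda_B(a^j)^2\Big)^{1/2}\le\frac4M\sqrt{t(B)}\;\Gamma_B\|u\|_t .$$

**Proof:** Apply (3) along the path from $C$ to $B$. The difference in (i) becomes a signed sum of terms $(Q^\pm_{C'}a_{C'})_B$ with $C'\succ B$, each occurring at most once. Row $i$ of an orthogonal projector $Q$ has norm $\sqrt{Q_{ii}}$. Hence each term has norm at most $\sqrt{\sigma^{C'}(B)}\|a_{C'}\|$, which proves (i).

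By Minkowski's inequality, the left-hand side in (ii) is at most

$$2\sum_{C\succ B}\sqrt{\sigma^C(B)\,t(C)}\;\Gamma_C\|u\|_t .$$

By (5), $\sigma^C(B)t(C)\le m_Ct(B)/\eta$. If $C$ has depth $\ell$, then $\sqrt{m_C/\eta}\,\Gamma_C=\Gamma_{\ell+1}/M$. These numbers sum to at most $2\Gamma_B/M$ over $C\succ B$. □

The key property of the target is that it is almost nonexpansive in its own tree norm.

**Proposition 3.2** *Along any smooth curve $(z,\nu)$ with $\nu>0$,*

$$\|\dot t/t\|_t\le\Big(1+\frac{10}M\Big)\big(\|\dot z\|_t+|\dot\nu/\nu|\big).$$

**Proof:** Put $u=|\dot z|+|\dot\nu/\nu|e$ and $\gamma_C=\eta t(C)/m_C$. Write $\xi=\dot t/t=\xi'+\xi''$, where

$$t\xi'=\dot\phi+\sum_C\gamma_C\dot\sigma^C,\qquad t\xi''=\sum_C\gamma_C\frac{\dot t(C)}{t(C)}\sigma^C .$$

We first differentiate the scores. Let $\dot Z=\operatorname{diag}(\dot z)$, restricted to the node in question. Each nonzero projector among $P_C,P^0_C,P^1_C$ has the form $P=X(X^TX)^{-1}X^T$ with $\dot X=-\frac12\dot ZX$. This gives

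$$\operatorname{diag}\dot P=-\operatorname{diag}((I-P)\dot ZP).$$

Each $Q=Q_C^\pm$ is a difference $P'-P''$ of two of these projectors, with nested ranges. Substituting $P'=P''+Q$ gives

$$\operatorname{diag}\dot Q=\operatorname{diag}\big(Q\dot ZP''-(I-P')\dot ZQ\big)=\operatorname{diag}(R\dot ZQ),\qquad R=P'+P''-I .$$

The symmetric matrix $R$ has eigenvalues in $\{-1,0,1\}$. Let $Y=\sqrt{\gamma_C}\,\dot ZQ$, and denote rows by the subscript $i\cdot$. Since $Q=Q^2$,

$$|\gamma_C\dot Q_{ii}|\le\sqrt{\gamma_CQ_{ii}}\;\|(RY)_{i\cdot}\|,\qquad \|Y_{i\cdot}\|^2=\gamma_CQ_{ii}\dot z_i^2 .$$

Also $|\dot\phi|\le\phi u$ and $\phi_i+\sum\gamma_CQ_{ii}\le t_i$. Here and in (6), sums run over the inner nodes $C\ni i$ and both signs. The Cauchy–Schwarz inequality now yields

$$t_i(\xi_i')^2\le\phi_iu_i^2+\sum\|(RY)_{i\cdot}\|^2,\qquad\text{while}\qquad \phi_iu_i^2+\sum\|Y_{i\cdot}\|^2\le t_iu_i^2. \tag{6}$$

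Sum the first inequality over $i\in B$. If $C$ is $B$ or a descendant of $B$, all rows of $RY$ occur, and $\|RY\|_F\le\|Y\|_F$. If $C\succ B$, let $a$ be a column of $Y$, extended by zero. Lemma 3.1(i) gives

$$\|(Ra_C)_B\|\le\|(2P_B-I)a_B\|+2\lambda_B(a)=\|a_B\|+2\lambda_B(a).$$

By the second inequality in (6), Lemma 3.1(ii) applies to the family of all these columns. Minkowski's inequality gives $\|\xi'\|_{t,B}\le\|u\|_{t,B}+\frac8M\Gamma_B\|u\|_t$. Hence $\|\xi'\|_t\le(1+8/M)\|u\|_t$.

Next, $|\dot t(C)/t(C)|\le\|\xi\|_{t,C}$. By the Cauchy–Schwarz inequality,

$$\sum_{i\in B}t_i(\xi_i'')^2\le\sum_C\gamma_C\,\sigma^C(B)\,\|\xi\|_{t,C}^2 .$$

The node $B$ and its descendants contribute at most $\eta\, t(B)\|\xi\|^2_{t,B}$ per level, hence at most $M^{-2}t(B)\|\xi\|_{t,B}^2$ in total. For the ancestors we have $\Gamma_C\le\Gamma_B/M$ and $\sum_{C\succ B}\gamma_C\sigma^C(B)\le t(B)$. Therefore $\|\xi''\|_t\le\sqrt2\,\|\xi\|_t/M$. Altogether,

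$$\|\xi\|_t\le\frac{1+8/M}{1-\sqrt2/M}\,\|u\|_t\le\Big(1+\frac{10}M\Big)\|u\|_t. \qquad□$$

The scores need not be known exactly. Estimates $\hat\sigma^B$ are *admissible* if $|\hat\sigma^B-\sigma^B|\le M^{-4}\sigma^B$. Let $\hat G$ and $\hat t$ be obtained by using them in place of the scores.

**Lemma 3.3** *If the estimates are admissible and $e^T\phi\le n$, then $\|\log(\hat t/t)\|_\infty\le M^{-3}$.*

**Proof:** See the Appendix. □

## 4 An Infeasible IPM with a Dynamic Target

We choose $\bar t$ and the starting point by

$$\bar t=e+\frac{\bar t}{100}+\hat G(0)\bar t,\qquad x^0=s^0=\zeta\sqrt{\bar t},\qquad y^0=0. \tag{7}$$

The Neumann series gives $\bar t\ge e$ and $e^T\bar t\le1.02n$. In particular, $x^0\ge x^*$ and $s^0\ge s^*$. Also $\bar t=\hat t(0,1)$, so the starting point lies on its own estimated target.

Let $d=\log(x/s)$. We evaluate the target at a mixture $z$ of $d$ and a running average $\bar d$ of its earlier values. Thus $z$ stays close to $d$ but moves slightly more slowly. The direction solves

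$$A\Delta x=-\theta r_b,\qquad A^T\Delta y+\Delta s=-\theta r_c,\qquad s\Delta x+x\Delta s=xs(\rho+\rho'). \tag{8}$$

Here $\rho$ is a steepest descent step for the proximity in the tree norm. The vector $\rho'$ is an arbitrary error with $\|\rho'\|_\infty\le\theta$. In the algorithm below, $g$ is the SR right-hand side $v\nabla\Psi(v)$ at the estimated target, divided by $2q$.

> **Algorithm SR-BIIPM**
>
> **Input:** a decomposition of $A$; a bound $\zeta$ satisfying (2); an accuracy $\epsilon>0$.
>
> **begin**
>
> Initialize $(x,y,s)$ by (7); $\nu:=1$; $\bar d:=0$.
>
> **while** $\max\{x^Ts,\|r_b\|,\|r_c\|\}>\epsilon$ **do**
>
> 1. $w:=xs$; $\ \mu:=\nu\zeta^2$; $\ d:=\log(x/s)$; $\ z:=(1-\frac1\Lambda)d+\frac1\Lambda\bar d$.
> 2. Compute $\hat t(z,\nu)$ from admissible estimates, and set $g:=\sinh(q\log\frac{w}{\mu\hat t})$.
> 3. Let $\rho$ minimize $g^T\rho$ subject to $\|\rho\|_w\le\alpha$.
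> 4. Solve (8) and set $(x,y,s):=(x,y,s)+(\Delta x,\Delta y,\Delta s)$.
> 5. $\nu:=(1-\theta)\nu$; $\ \bar d:=(1-\theta)\bar d+\theta d$.
>
> **end**

By (8), $(r_b,r_c)=\nu(r_b^0,r_c^0)$ throughout. In the analysis $t=t(z,\nu)$ is the exact target, $v^2=w/(\mu t)$ and $f=\log v^2$. We call an iterate *regular* if

$$(x,s)>0,\qquad\Psi(v)\le n,\qquad\|z-d\|_\infty\le1 .$$

The starting point is regular by Lemma 3.3. By (1), a regular iterate satisfies

$$\|f\|_\infty\le\frac{\log(2n+2)}q\le\frac1M. \tag{9}$$

## 5 Preliminary Technical Results

Throughout this section $c_0=\exp(1+1/M)<2.75$.

### 5.1 Technical Results I: Bounding the Iterates and the Target

**Lemma 5.1** *A regular iterate lies in $\mathcal N(2,2)$ and satisfies*

*(i) $\nu x^0\le25x$ and $\nu s^0\le25s$;*

*(ii) $w\ge0.99\mu e$, $\ e^Tt\le1.3n$ and $x^Ts\le1.3n\mu$;*

*(iii) both $x^Ts^*+s^Tx^*$ and $\nu(x^Ts^0+s^Tx^0)$ are at most $2.4n\mu$.*

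**Proof:** Since $x^2=w\exp(d)$, regularity gives

$$\Big(\frac{\nu x_i^0}{x_i}\Big)^2\le\frac{c_0\nu\bar t_i\exp(-z_i)}{t_i}\le\frac{200c_0\phi_i}{t_i}\le550 .$$

The same argument applies to $s$. This proves (i).

We now use the standard orthogonality argument, as in [20, Lemma 5.1]. Let $\tilde x=\nu x^0+(1-\nu)x^*$ and $\tilde s=\nu s^0+(1-\nu)s^*$. Then $x-\tilde x\in\ker A$ and $s-\tilde s\in\operatorname{range}A^T$. Also $\tilde x\tilde s\le\nu x^0s^0$, because $x^*s^*=0$, $x^*\le x^0$ and $s^*\le s^0$. Hence

$$x^T\tilde s+s^T\tilde x=x^Ts+\tilde x^T\tilde s\le x^Ts+1.02n\mu. \tag{10}$$

The left-hand side dominates both quantities in (iii).

From $x_i^2+s_i^2=2w_i\cosh d_i\ge2\mu t_i\cosh(z_i)/c_0$ we obtain

$$\Big(\frac{\nu(x_is_i^0+s_ix_i^0)}{\mu}\Big)^2=\frac{\bar t_i(x_i+s_i)^2}{\zeta^2}\ge\frac{200\,t_i\phi_i}{c_0}\ge64\phi_i^2 .$$

Put $T=e^Tt$. By (9) and (10), $8e^T\phi\le1.01T+1.02n$. Summing (5) gives $T\le n+e^T\phi+T/M^2$, and so $T\le1.295n$. Now (ii) follows from (9), and (iii) follows from (10).

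Finally, $\mu_g/\mu_{\rm har}\le1.3/0.99<2$ and $\nu=\mu/\zeta^2\le(1.02/0.99)\,\mu_g/\mu_g^0$. □

### 5.2 Technical Results II: Bounding $d-\bar d$

The next lemma rests on an infeasible version of the near-monotonicity of the central path [23].

**Lemma 5.2** *If the iterates $0,\dots,k$ are regular, then $\|d^k-\bar d^k\|_\infty\le\Lambda-1$.*

**Proof:** Let $j\le k$ and $\kappa=\nu_k/\nu_j$. Put $\tilde x=\kappa x^j+(1-\kappa)x^*$ and $\tilde s=\kappa s^j+(1-\kappa)s^*$. Again $(x^k-\tilde x)^T(s^k-\tilde s)=0$. Lemma 5.1 gives $\tilde x^T\tilde s\le2.4\kappa n\mu_j$, and therefore

$$\kappa\big((x^j)^Ts^k+(s^j)^Tx^k\big)\le(x^k)^Ts^k+\tilde x^T\tilde s\le3.7\kappa n\mu_j .$$

It follows that

$$\exp|d_i^k-d_i^j|=\frac{\max\{x_i^ks_i^j,\,x_i^js_i^k\}^2}{w_i^jw_i^k}\le\frac{16n^2}\kappa .$$

Thus $\|d^k-d^j\|_\infty\le2\log(4n)+2\theta(k-j)$.

Since $\bar d^0=d^0$, the vector $\bar d^k$ is a convex combination of $d^0,\dots,d^k$. Let $a_k$ be the mean of $k-j$ in this combination. Then $a_0=0$ and $a_{k+1}=(1-\theta)a_k+1$, so $a_k\le1/\theta$. Averaging gives the bound $2\log(4n)+2=\Lambda-1$. □

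### 5.3 Technical Results III: Bounding the Search Direction

Primal and dual directions are orthogonal in $R^n$. Near the target they are also almost orthogonal on every node, which gives the following estimate.

**Lemma 5.3** *At a regular iterate, let $xu\in\ker A$ and $su'\in\operatorname{range}A^T$. Then*

$$\max\{\|u\|_w,\|u'\|_w,\|u-u'\|_w\}\le\Big(1+\frac{50}M\Big)\|u+u'\|_w .$$

**Proof:** Put $a=\exp(-z/2)xu/\sqrt\mu$ and $a'=\exp(z/2)su'/\sqrt\mu$. The projector of the root fixes $a$ and annihilates $a'$. By Lemma 3.1(i), every node satisfies $\|(I-P_B)a_B\|\le\lambda_B(a)$ and $\|P_Ba'_B\|\le\lambda_B(a')$. Hence

$$|a_B^Ta_B'|\le\lambda_B(a)\|a'_B\|+\|a_B\|\lambda_B(a').$$

Regularity gives $a^2\le c_0tu^2$ and $(a')^2\le c_0t(u')^2$. By Lemma 3.1(ii), the right-hand side is at most $\frac{8c_0}M\,t(B)\Gamma_B^2\|u\|_t\|u'\|_t$. Using $aa'=wuu'/\mu$, (4) and (9), we get

$$\frac1{w(B)}\Big|\sum_{i\in B}w_iu_iu_i'\Big|\le\frac{24}M\,\Gamma_B^2\|u\|_w\|u'\|_w .$$

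The identity $(u-u')^2=(u+u')^2-4uu'$ now gives

$$\|u-u'\|_w^2\le\|u+u'\|_w^2+\frac{96}M\|u\|_w\|u'\|_w .$$

Let $X=\max\{\|u-u'\|_w,\|u+u'\|_w\}$. Then $\|u\|_w\le X$ and $\|u'\|_w\le X$, so $(1-96/M)X^2\le\|u+u'\|_w^2$. The claim follows because $M>7000$. □

## 6 Complexity Analysis

**Theorem 6.1** *If the iterates $0,\dots,k$ of Algorithm SR-BIIPM are regular, then so is iterate $k+1$.*

**Proof:** We omit the index $k$ and mark the new iterate by $+$.

*The step.* Put

$$u=\frac{\Delta x+\theta\nu(x^0-x^*)}x,\qquad u'=\frac{\Delta s+\theta\nu(s^0-s^*)}s .$$

By (8), these vectors satisfy the hypotheses of Lemma 5.3. By Lemma 5.1(i), they differ from $\Delta x/x$ and $\Delta s/s$ by at most $25\theta$ in each coordinate. Thus $\|u+u'\|_w\le\alpha+51\theta$. Lemma 5.3 and $\theta=\alpha/M$ give

$$\Big\|\frac{\Delta x}x\Big\|_w,\ \Big\|\frac{\Delta s}s\Big\|_w\le1.02\alpha,\qquad\Big\|\frac{\Delta x}x-\frac{\Delta s}s\Big\|_w\le\Big(1+\frac{152}M\Big)\alpha .$$

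Since $\alpha\Gamma_h=M^{-3}$, the relative change of each variable is at most $1.02M^{-3}$. Hence $(x^+,s^+)>0$. From $|\log(1+p)-p|\le p^2$ for $|p|\le\frac12$ we obtain

$$\|d^+-d\|_w\le\Big(1+\frac{154}M\Big)\alpha,\qquad\|\log(w^+/w)-\rho\|_w\le\frac{3\alpha}M. \tag{11}$$

In particular, $\|d^+-d\|_\infty\le1$. Lemma 5.2 gives $\|d^+-\bar d^+\|_\infty\le\Lambda$, that is, $\|z^+-d^+\|_\infty\le1$.

*The movement of the target.* We have

$$z^+-z=\Big(1-\frac{1000}M\Big)(d^+-d)+\frac\theta\Lambda(d-\bar d).$$

By (11), Lemma 5.2 and $|\log(1-\theta)|\le2\theta$,

$$\|z^+-z\|_w+|\log(\nu^+/\nu)|\le\Big(1-\frac{840}M\Big)\alpha. \tag{12}$$

Move $(z,\log\nu)$ linearly to $(z^+,\log\nu^+)$ in unit time, and let $\tilde t$ be the target along the way. As long as $\|\log(\tilde t/t)\|_\infty\le2/M$, the norms $\|\cdot\|_{\tilde t}$ and $\|\cdot\|_w$ agree within a factor $\exp(3/M)$. Proposition 3.2 and (12) then bound the velocity of $\log\tilde t$ in the norm $\|\cdot\|_w$ by

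$$\exp\Big(\frac6M\Big)\Big(1+\frac{10}M\Big)\Big(1-\frac{840}M\Big)\alpha\le\Big(1-\frac{820}M\Big)\alpha .$$

Its maximum norm is thus at most $M^{-3}$. So the threshold $2/M$ is never reached, and the estimate holds on the whole segment. For later use we note that on this segment

$$\|z^+-z\|_{\tilde t}\le\alpha. \tag{13}$$

Since $f^+-f=\log(w^+/w)-\log(t^+/t)-\log(\nu^+/\nu)$, we conclude that

$$f^+=f+\rho+\chi,\qquad\|\chi\|_w\le\Big(1-\frac{800}M\Big)\alpha. \tag{14}$$

Thus the disturbance $\chi$ is strictly shorter than the correction available to the algorithm.

*The proximity.* Let $\|\cdot\|_*$ be the dual norm of $\|\cdot\|_w$. Then $g^T\rho=-\alpha\|g\|_*$, and $\|g\|_*\ge\|g\|_1$ by (4). The Cauchy–Schwarz inequality at the root gives

$$\|e\|_*\le n\sqrt{\mu_g/\mu_{\rm har}}\le2n .$$

By Lemmas 3.3 and 5.1(ii), $g=\sinh(q\hat f)$ with $\|\hat f-f\|_\infty\le M^{-3}$. The mean value theorem gives

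$$\Psi(v^+)-\Psi(v)=q\,\tilde g^T(\rho+\chi),\qquad\tilde g=\sinh(q\tilde f),$$

with $\tilde f$ between $f$ and $f^+$. Since $q\|\tilde f-\hat f\|_\infty\le3/M$, we have $|\tilde g-g|\le\frac4M(|g|+e)$. By (14),

$$\Psi(v^+)-\Psi(v)\le\frac{q\alpha}M\big(-800\|g\|_*+8\|g\|_*+16n\big).$$

Moreover, $\|g\|_1\ge\sum_i(\cosh(q\hat f_i)-1)\ge0.99\Psi(v)-0.01n$. Therefore

$$\Psi(v^+)\le\Psi(v)+\frac{784q\alpha}M\,(n-\Psi(v))\le n,$$

because $784q\alpha/M\le1$. □

We can now state the iteration bound.

**Theorem 6.2** *Let a decomposition of $A$ of type $(m_1,\dots,m_h)$ be given, and let $\zeta$ satisfy (2). Put $R_0=\max\{2n\zeta^2,\|r_b^0\|,\|r_c^0\|\}$ and let $0<\epsilon\le R_0$. For any admissible estimates and any errors with $\|\rho'\|_\infty\le\theta$, all iterates of Algorithm SR-BIIPM lie in $\mathcal N(2,2)$. The algorithm stops after at most*

$$\Big\lceil h^{h/2}M^{2h+4}\sqrt{m_1\cdots m_h}\;\log\frac{R_0}\epsilon\Big\rceil$$

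*iterations, where $M=O(\log n)$, at a point with $x^Ts\le\epsilon$, $\|r_b\|\le\epsilon$ and $\|r_c\|\le\epsilon$.*

**Proof:** By Theorem 6.1 all iterates are regular, so Lemma 5.1 applies to them. After $k$ iterations the gap and both residual norms are at most $(1-\theta)^kR_0$. Finally, $1/\theta=M^4\Gamma_h$. □

## 7 Implementation and Application to Multicommodity Flows

We count operations on real numbers. Square roots, exponentials, logarithms, and uniform or Gaussian samples have unit cost.

### 7.1 The Cost of an Iteration

With exact scores the algorithm is deterministic. The scores can also be estimated by random projection, as in [21].

**Proposition 7.1** *Given the estimates, the vectors $\bar t$, $\hat t$ and $\rho$ can each be computed in $O(nh^3+nh\log n)$ operations. Admissible estimates are obtained with probability at least $1-\pi$ from $O(hM^8\log(nh/\pi))$ weighted least squares problems with submatrices of $A$.*

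**Proof:** See the Appendix. □

For fixed $h$, the bound of Theorem 6.2 therefore also bounds the number of linear systems, up to logarithms.

The next lemma avoids a new factorization in every iteration. It combines batching in the spirit of [4, 16] with block BFGS updates [8] and randomized subspace iteration [10].

**Lemma 7.2** *Let $2\le r\le r'$, $J=\lceil\frac12\log_2r\rceil$ and $\gamma=1/(10J)$. Matrices $F_0,\dots,F_T\in R^{r\times r'}$ arrive one at a time and may depend on earlier outputs. Suppose that each $S_k=F_kF_k^T$ has condition number at most $C$. Suppose also that, for $k'<k$, at most $9(k-k')^2/\gamma^2$ eigenvalues of $S_{k'}^{-1}S_k$ lie outside $[\exp(-\gamma),\exp(\gamma)]$. Then, with probability at least $1-\pi$, one can output after each arrival a symmetric matrix $H_k$ such that the spectrum of $H_kS_k$ lies in $[\frac12,\frac32]$. The total cost is*

$$O\big((\sqrt r+T)\,rr'J^3\log(CrT/\pi)\big).$$

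**Proof:** See the Appendix. □

### 7.2 Generalized Upper Bounds

Let $\mathcal B$ be a partition of $\{1,\dots,n\}$, let $A_1$ have $r\ge2$ rows, and let $u_B>0$ be a scalar for each $B\in\mathcal B$. Consider

$$\mathrm{OPT}=\min\{c^Tx:\ A_1x=b_1,\ \ x(B)=u_B\ \ (B\in\mathcal B),\ \ x\ge0\}. \tag{15}$$

Let $U\ge1$ bound the absolute values of all data, and let $0<\epsilon\le1$. In the rest of this section $\tilde O$ hides powers of $\mathcal L=\log(2nrU/\epsilon)$.

**Theorem 7.3** *If (15) is feasible, a randomized algorithm finds, with probability at least $1-1/(n+r)$, a vector $x\ge0$ with*

$$x(B)=u_B\ \ (B\in\mathcal B),\qquad\|A_1x-b_1\|_1\le\epsilon,\qquad c^Tx\le\mathrm{OPT}+\epsilon .$$

*It uses $\tilde O(\sqrt r)$ iterations of Algorithm SR-BIIPM and $\tilde O(\sqrt r\,(n+\mathrm{nnz}(A_1)+r^2))$ operations.*

**Proof:** *An elastic problem.* Replace $A_1x=b_1$ by $A_1x+a^+-a^-=b_1$. Give each new variable $a_j^\pm\ge0$ the cost $\Omega=8nU^2/\epsilon$. Write $A_1'=[A_1,\ I,\ -I]$, and let $A_0$ be the matrix of the GUB rows. The new problem has $n'=n+2r$ variables, full row rank and type $(r,1)$. It has an optimal solution, of value at most OPT.

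At an optimum, $x\le Ue$ and $a^\pm\le(U+nU^2)e$. The multipliers $y_1$ of the general rows satisfy $\|y_1\|_\infty\le\Omega$. The optimal multiplier of row $B$ is $\min_{i\in B}(c-A_1^Ty_1)_i$. Hence $\zeta=4rU\Omega$ satisfies (2) and also bounds $\|y^*\|_\infty$.

Iterate until $2.4n'\mu+\zeta\|r_b\|_1\le\epsilon/8$. This takes $T=O(\mathcal L/\theta)=\tilde O(\sqrt r)$ iterations. The objective value then exceeds the optimum by $x^Ts^*+r_b^Ty^*\le\epsilon/8$, by Lemma 5.1(iii).

Rescale each block so that $x(B)=u_B$. This moves $x$ by at most $\|r_b\|_1$ in the 1-norm. It changes the cost by at most $\epsilon/8$, and $A_1x$ by at most $\epsilon/8$ in the 1-norm. Every nonnegative point satisfying the GUB rows has $|c^Tx|\le nU^2$. Thus the penalty term is at most $3nU^2$, and $e^T(a^++a^-)\le3\epsilon/8$. The accuracy claims follow. It remains to implement the iterations.

*The Schur complement.* Let $W=\operatorname{diag}(\exp(z/2))$, let $P^0$ project onto $\ker(A_0W)$, and put

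$$\bar A=A_1'WP^0,\qquad S(z)=\bar A\bar A^T,\qquad Q=\bar A^TS(z)^{-1}\bar A .$$

Then

$$y^TS(z)y=\min_{y_0}\|W((A_1')^Ty+A_0^Ty_0)\|^2. \tag{16}$$

The scores of the root are the numbers $Q_{ii}$. The scores of a GUB block $B$ are $\sigma_i^B=\exp(z_i)/\sum_{j\in B}\exp(z_j)$, and all other scores vanish.

Put $N=n+\mathrm{nnz}(A_1)+r^2$. Products with $\bar A$ and $\bar A^T$ cost $O(N)$. For $i\in B$, column $i$ of $\bar A$ is $\exp(z_i/2)$ times the difference between column $i$ of $A_1$ and the $\sigma^B$-weighted mean of the columns in $B$. So after $O(N)$ operations any column of $\bar A$ is available in $O(r)$ operations.

By Lemma 5.1, all $x_i,s_i$ lie in $[\nu\zeta/25,\ 2.4n'\zeta]$. Hence these numbers, the numbers $\exp(z_i)$ and their reciprocals are at most $\exp(O(\mathcal L))$. Because of the elastic columns, the same holds for $\|S(z)\|$ and $\|S(z)^{-1}\|$.

Call a symmetric matrix $H$ *good at* $z'$ if the spectrum of $HS(z')$ lies in $[\frac13,2]$. By (16), such an $H$ preconditions $S(z)$ within a constant factor whenever $\|z-z'\|_\infty\le2$. Richardson's iteration then gains a constant factor of accuracy for every $O(N)$ operations. It allows us to perform each of the following tasks in $\tilde O(N)$ operations.

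(a) *Estimating the scores.* A fixed number $O(\log M)$ of Richardson steps, started at zero, applies a symmetric matrix $\hat H$ that is spectrally within $1\pm M^{-5}$ of $S(z)^{-1}$. For a standard Gaussian vector $\xi$, coordinate $i$ of $\bar A^T\hat H\bar A\xi$ is a centered Gaussian with variance within $(1\pm M^{-5})^2$ of $Q_{ii}$. Averaging $\tilde O(1)$ squares gives admissible estimates.

(b) *Solving (8).* Eliminating $\Delta x$, $\Delta s$ and the GUB multipliers leaves a system with matrix $S(d)$. Solve it until the residual is at most $\theta\nu\zeta/25$, which takes $O(\mathcal L)$ steps. After back substitution only the $r$ general primal equations are violated, by this residual. Correct them exactly by changing $\Delta a^+$. The result satisfies (8) with $\|\rho'\|_\infty\le\theta$.

(c) *Sampling.* As in [16, 21], draw $r'$ independent columns of $\bar A$ with probabilities $p_i$ proportional to the estimated root scores. Divide each drawn column $i$ by $\sqrt{r'p_i}$, and call the resulting matrix $F$. We use the matrix Chernoff bound [22]: the average of $r'$ independent positive semidefinite $r\times r$ matrices with mean $I$ and norm at most $R$ has spectrum in $[1-\delta,1+\delta]$, except with probability $2r\exp(-\delta^2r'/(3R))$, for $0<\delta\le1$. After normalization by $S(z)^{-1/2}$ it applies with $R=2r$. Hence $r'=\tilde O(r)$ samples make $FF^T$ spectrally within a factor $\exp(\gamma/3)$ of $S(z)$, with $\gamma$ as in Lemma 7.2.

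*The first preconditioner.* We use a homotopy as in [13]. Set $z_i=0$ on the original columns and $z_i=\ell$ on the elastic columns. For some integer $\ell=O(\mathcal L)$, a multiple of $I$ is good at $z$. Decrease $\ell$ by one, perform (a) and (c), and take $H=(FF^T)^{-1}$. Repeating this until $\ell=0$ gives a matrix good at $z=0$. With fast matrix multiplication [5] the cost is $\tilde O(N+r^{2.5})$.

*The later preconditioners.* In iteration $k\ge1$ we use a matrix good at $z^{k-1}$. It serves for both $S(z^k)$ and $S(d^k)$. In iteration $0$ we use the matrix just constructed. We perform (a)–(c) and pass the sample $F_k$ to Lemma 7.2, whose output is good at $z^k$.

We must check the eigenvalue hypothesis of that lemma. On the segment from $z^k$ to $z^{k+1}$, differentiating (16) gives $\dot S=\bar A\dot Z\bar A^T$. By (5) and (13),

$$\|S^{-1/2}\dot SS^{-1/2}\|_F^2=\|Q\dot ZQ\|_F^2\le\sum_iQ_{ii}\dot z_i^2\le\frac r\eta\|\dot z\|_{\tilde t}^2\le\frac{r\alpha^2}\eta\le1 .$$

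For any piecewise smooth path of positive definite matrices from $S'$ to $S''$, the integral of $\|S^{-1/2}\dot SS^{-1/2}\|_F$ is at least the Euclidean norm of the logarithms of the eigenvalues of $(S')^{-1}S''$ [1, Section 6.1]. Thus at most $9(k-k')^2/\gamma^2$ eigenvalues of $S(z^{k'})^{-1}S(z^k)$ have a logarithm exceeding $\gamma/3$ in absolute value. Sampling changes each ordered logarithm by at most $2\gamma/3$. So the hypothesis holds, with $\log C=O(\mathcal L)$.

All these estimates hold until the first failure of a randomized step. Each step uses fresh randomness, so a union bound gives the stated probability at the price of logarithmic factors. The total cost is $\tilde O(TN+r^{2.5})=\tilde O(\sqrt r\,N)$. □

### 7.3 Multicommodity Flows

Let $N_G$ be the node-arc incidence matrix of a digraph $(V,E)$. The minimum cost $K$-commodity flow problem is

$$\min\Big\{\sum_{k=1}^Kc_k^Tx_k:\ \ N_Gx_k=b_k,\ \ x_k\ge0\ \ (k=1,\dots,K),\ \ \sum_{k=1}^Kx_k\le u\Big\}.$$

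**Corollary 7.4** *Suppose that the problem is feasible, that the capacities are positive, and that all data are bounded by $U$ in absolute value. With high probability one can find nonnegative flows that respect the capacities, have cost at most $\mathrm{OPT}+\epsilon$, and satisfy $\sum_k\|N_Gx_k-b_k\|_1\le\epsilon$. This takes $\tilde O(\sqrt{K|V|})$ iterations and*

$$\tilde O\big(\sqrt{K|V|}\,(K|E|+K^2|V|^2)\big)$$

*operations. For a graph without parallel arcs the operation count is $\tilde O((K|V|)^{2.5})$.*

**Proof:** Add a slack variable for each arc. The problem takes the form (15) with $r=K|V|$, $n=(K+1)|E|$ and $\mathrm{nnz}(A_1)\le2K|E|$. □

If the capacity rows are taken as the border instead, the same elastic problem has type $(|E|,|V|)$. Theorem 6.2 then gives $\tilde O(\sqrt{|V||E|})$ iterations, with only polylogarithmic dependence on $K$.

## 8 Conclusions

We have given an SR-proximity based IIPM whose iterates stay in the neighborhood of [20]. For a given decomposition with a fixed number of levels, its iteration count is governed by the border sizes, up to logarithms. As a consequence, the capacity rows of a multicommodity flow problem disappear from the iteration bound, and the operation count on simple digraphs is $\tilde O((K|V|)^{2.5})$.

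The results are asymptotic. The constants and the powers of $\log n$ are large, we have made no numerical experiments, and we do not analyze bit complexity. We do not know whether the product $m_1\cdots m_h$ can be replaced by a sum, or whether the same bound can be attained without knowing the decomposition.

## 9 Appendix

**Proof of Lemma 3.3.** We have $t=\sum_{j\ge0}G^j(e+\phi)$, and likewise for $\hat t$. Entrywise,

$$|\hat G^j-G^j|\le\big((1+M^{-4})^j-1\big)G^j .$$

The terms with $j\le M/10$ therefore contribute at most $\frac15M^{-3}t$ to $|\hat t-t|$. The remaining terms have total 1-norm at most

$$2n\sum_{j>M/10}(2/M^2)^j\le\tfrac15M^{-3}.$$

Since $t\ge e$, we get $|\hat t-t|\le\frac25M^{-3}t$, and the claim follows. □

**Proof of Proposition 7.1.** *The target.* Sum the equation for $\hat t$ over each inner node $B$. This gives a linear system for the at most $nh$ numbers $\hat t(B)$. Its matrix is strictly diagonally dominant by columns, and it couples a node only to its ancestors and descendants. Elimination from the bottom of the tree preserves this pattern and costs $O(h^2)$ per node. The numbers $\hat t(B)$ determine $\hat t$. Equation (7) is solved in the same way.

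*The vector $\rho$.* The constraints are $\sum_{i\in B}w_i\rho_i^2\le\alpha^2\Gamma_B^2w(B)$. Set $\rho_i=0$ where $g_i=0$, and omit these indices from the sums below. Start with $\kappa_i=0$ and process the nodes from the leaves upward. At node $B$, find by sorting the least $\kappa_B\ge0$ such that

$$\sum_{i\in B}\frac{g_i^2}{w_i\max\{\kappa_i,\kappa_B\}^2}\le\alpha^2\Gamma_B^2w(B),$$

and replace $\kappa_i$ by $\max\{\kappa_i,\kappa_B\}$ for $i\in B$. At the end put $\rho_i=-g_i/(w_i\kappa_i)$.

This vector is feasible, since the $\kappa_i$ only increase. Give node $B$ the multiplier $\frac12(\kappa_B-\max_{C\succ B}\kappa_C)^+$, where an empty maximum is zero. The multipliers of the nodes containing $i$ sum to $\kappa_i/2$, which gives stationarity. If the multiplier of $B$ is positive, its constraint was tight when $B$ was processed, and no ancestor changed it. Thus the KKT conditions hold. The cost is $O(nh\log n)$.

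*The scores.* For a standard Gaussian vector $\xi$, the number $(Q_B^\pm\xi_B)_i$ is a centered Gaussian with variance $(Q_B^\pm)_{ii}$. By the chi-square tail bound, averaging $O(M^8\log(nh/\pi))$ squares estimates all these variances within $1\pm M^{-4}$, with probability at least $1-\pi$. For each $\xi$ and each depth, the required vectors come from three projections. Each projection is a weighted least squares problem with a block diagonal submatrix of $A$. □

**Proof of Lemma 7.2.** We begin with an estimate for subspace iteration. Let $S$ and $Y$ be positive definite $r\times r$ matrices. Suppose that $S$ has condition number at most $C$, and that $Y$ has at most $p$ eigenvalues above $\lambda$. Let $\Xi$ be a standard Gaussian $r\times p$ matrix and let $N=O(\gamma^{-1}\log(CrT/\pi))$ be sufficiently large. We claim that, except with probability $\pi/(2T)$,

$$u^TYu\le(1+\gamma)\lambda\quad\text{for all unit vectors }u\perp\operatorname{range}(Y^NS^{1/2}\Xi). \tag{17}$$

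Let the orthonormal columns of $V$ be the top $p$ eigenvectors of $Y$. Write $Y^Nu=Vb_1+b_2$ with $V^Tb_2=0$. Then $\|b_2\|\le\lambda^N$. The orthogonality in (17) gives $\|b_1\|\le C'\lambda^N$, where

$$C'=\|S^{1/2}\Xi\|\;\|(V^TS^{1/2}\Xi)^{-1}\| .$$

By Jensen's inequality, $u^TYu\le\|Y^Nu\|^{1/N}\le\lambda(1+C')^{1/N}$.

The matrix $(V^TSV)^{-1/2}V^TS^{1/2}\Xi$ is standard Gaussian. The distance of each of its rows from the span of the others is the absolute value of a standard Gaussian. So its inverse has norm at most $p^{3/2}/\delta$, except with probability $\delta$. By Markov's inequality, $\|\Xi\|\le r/\sqrt\delta$ except with probability $\delta$. With $\delta=\pi/(4T)$ we obtain $\log(1+C')=O(\log(CrT/\pi))$, which proves (17).

For $X\in R^{r\times p}$ of full column rank, the block BFGS update of $H$ is

$$H:=D+(I-DS)H(I-SD),\qquad D=X(X^TSX)^{-1}X^T .$$

It replaces $Z=S^{1/2}HS^{1/2}$ by $\Pi+(I-\Pi)Z(I-\Pi)$, where $\Pi$ is the orthogonal projector onto $\operatorname{range}(S^{1/2}X)$. The update preserves positive definiteness. By interlacing, it does not increase the number of eigenvalues above any threshold greater than $1$, or below any threshold less than $1$.

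We now define $H_k$. If $2^J$ divides $k$, take $H_k=S_k^{-1}$. Otherwise let $2^j$ be the largest power of two dividing $k$, and put

$$k'=k-2^j,\qquad p=\min\{r,\ 9\cdot4^j/\gamma^2\},\qquad S=S_k .$$

Start from $H=H_{k'}$ and update it with $X=(HS)^N\Xi$. Then update the new $H$ with $X=(2I-HS)^N\Xi'$, where $\Xi'$ is a fresh Gaussian matrix. The result is $H_k$.

Let $b(k)\le J$ be the number of ones in the binary expansion of $k\bmod2^J$. We show by induction that the spectrum of $H_kS_k$ lies within $4\gamma b(k)\le0.4$ of $1$. Put $a=4\gamma b(k')$ and note that $b(k)=b(k')+1$.

By the hypothesis of the lemma and the induction hypothesis, the initial $Z$ has at most $p$ eigenvalues above $1+a+2\gamma$ and at most $p$ below $1-a-2\gamma$. By (17) with $Y=Z$, all eigenvalues are at most $1+a+4\gamma$ after the first update. For the new $Z$, the matrix $Y=2I-Z$ is positive definite and has at most $p$ eigenvalues above $1+a+2\gamma$. By (17), all eigenvalues of $Z$ are at least $1-a-4\gamma$ after the second update, and the upper bound is preserved. This completes the induction. The total failure probability is at most $\pi$.

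Multiplying $p\times p$ matrices, and hence inverting a positive definite one, costs $O(p^{5/2})$ [5]. Cutting all matrices into $p\times p$ blocks shows that the two updates cost $O(Nrr'\sqrt p)=O(Nrr'2^j/\gamma)$. Each of the $J$ values of $j$ occurs at most $T/2^j$ times. The exact inverses cost $O(r'r^{3/2})$ each, and there are at most $1+T/\sqrt r$ of them. Summing these costs gives the stated bound. □
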